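# Mutually avoiding paths in random media and eigenvalues of totally positive matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Luca and Le Doussal conjectured that the free energy of $N$ long non-crossing continuum directed polymers, with coinciding endpoints, fluctuates like the sum of the $N$ largest eigenvalues of the Gaussian Unitary Ensemble (GUE). They matched the right tails of the two laws by a replica calculation. The conjecture has since been obtained from the convergence of the KPZ line ensemble. Here we give a short direct proof for every fixed $N$, including the tail formulas. It rests on an identity valid at every length: the Fredholm determinant of the polymer propagator on a half-line, with weight $e^{-x}$, has the law of a product over the GUE edge eigenvalues. We obtain this identity by computing one integral over totally positive matrices in two ways. No replicas, Whittaker functions or line ensembles are used, and the case $N=1$ is not assumed.

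### Introduction. —

The free energy of a directed polymer (DP) in a white-noise potential solves the Kardar-Parisi-Zhang (KPZ) equation [1]. In dimension $1+1$, with fixed endpoints, it fluctuates at large length like the top eigenvalue of the GUE [2]. One expects the next eigenvalues to appear when several polymers share the medium and are forbidden to cross.

Let $Z_{s,t}(x,y)$ be the Itô solution of $\partial_tZ=\partial_y^2Z+\sqrt2\,\eta Z$ with $Z_{s,s}(x,y)=\delta(x-y)$, where $\eta$ is space-time white noise. Its mean is $p_{t-s}(x-y)$, with $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. The partition function of $N$ mutually avoiding paths is

$$\mathcal Z_N(t)=G(N+1)^2\lim_{\mathbf x,\mathbf y\to0}\frac{\det[Z_{0,t}(x_i,y_j)]_{i,j=1}^N}{\Delta(\mathbf x)\Delta(\mathbf y)}.\tag{1}$$

Here the endpoints are in increasing order, $\Delta(\mathbf x)=\prod_{i<j}|x_i-x_j|$, and $G(N+1)=\prod_{j<N}j!$. The ratio in (1) extends to a continuous, strictly positive function of weakly increasing $\mathbf x,\mathbf y$ [3,4].

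Let $\hat\gamma_1>\hat\gamma_2>\cdots$ be the GUE edge eigenvalues, i.e. the Airy point process. We prove that for every fixed $N$, as $t\to\infty$,

$$\Big(\frac{\ln\mathcal Z_k(t)+kt/12}{t^{1/3}}\Big)_{k\le N}\ \xrightarrow{\ \text{law}\ }\ (\hat\gamma_1+\dots+\hat\gamma_k)_{k\le N}.\tag{2}$$

This is the conjecture of De Luca and Le Doussal [5], in its joint form. Their main result concerns the densities $P_N^{\rm DP}$ of the limiting free energy and $P_N^{\rm GUE}$ of the sum. We obtain it in the form

$$P^{\rm DP}_N(\gamma)=P^{\rm GUE}_N(\gamma)=\rho_N(\gamma)\big(1-e^{-(a_N+o(1))\gamma^{3/2}}\big),\qquad a_N=\frac43\Big(\frac1{\sqrt{N-3/4}}-\frac1{\sqrt N}\Big),\tag{3}$$

as $\gamma\to+\infty$. The tail function $\rho_N$ is that of [5]. It satisfies, for $u>0$,

$$\int\rho_N(\gamma)e^{u\gamma}d\gamma=\frac{e^{Nu^3/12}u^{-3N/2}}{\pi^{N/2}N!}\int_{\mathbb R_+^N}e^{-2\sum v_i}\det\big[e^{-(v_i-v_j)^2/u^3}\big]\,d\mathbf v,\tag{4}$$

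and at large $\gamma$

$$\rho_N(\gamma)\sim\frac{N^{(3N^2-1)/4}\,G(N+1)}{2^{2N^2}(2\pi)^{(N+1)/2}\,\gamma^{(3N^2+1)/4}}\;e^{-\frac{4\gamma^{3/2}}{3\sqrt N}}.\tag{5}$$

The derivation in [5] resums a divergent moment series and assumes that one family of Bethe states controls the tail. The existing rigorous route to (2), recalled in [6], has several stages. One constructs the KPZ line ensemble [7], identifies it with the polymer partition functions [8], and proves tightness and a Gibbs property for its limits [9]. The limit is then identified in one of two ways. One combines process-level convergence of the KPZ equation [10] with a uniqueness theorem [11]; the other uses the strong characterization of the Airy line ensemble [12]. That route also gives convergence as a process in the endpoint, which we do not address. We use none of these results.

Instead, we let the $N$ paths return to their starting points, and integrate these points over a half-line:

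$$S_N(t)=\int_{0<v_1<\dots<v_N}\det[Z_{0,t}(v_i,v_j)]\,e^{-\sum v_i}\,d\mathbf v .$$

These are the Fredholm coefficients of the kernel $Z_{0,t}(v,v')e^{-v'}$. With $e_N$ the elementary symmetric function, we show that **for every $t>0$**

$$\big(e^{Nt/12}S_N(t)\big)_{N\ge1}\ \overset{\rm law}{=}\ \Big(e_N\big(e^{t^{1/3}\hat\gamma_1},e^{t^{1/3}\hat\gamma_2},\dots\big)\Big)_{N\ge1}.\tag{6}$$

Equation (4) is the expectation of (6). Equation (2) is its large-$t$ limit, once we check that moving the endpoints costs $o(t^{1/3})$.

To our knowledge (6) is new. Its closest relatives are the identities of Borodin and Gorin [13] and Gorin and Sodin [14], which express the law of the single number $Z_{0,t}(0,0)$ through the $\hat\gamma_l$. Three technical steps are proved in the Supplementary Material, Secs. I–III.

### The GUE ensemble. —

Give $n\times n$ Hermitian matrices the weight $e^{-\operatorname{Tr}H^2}$, and write the $l$-th largest eigenvalue as $\sqrt{2n}+\gamma_l^{(n)}/(\sqrt2\,n^{1/6})$. Any finite number of the $\gamma_l^{(n)}$ converge jointly to the $\hat\gamma_l$ [15]. The limit has correlation functions $r_N=\det[K_{\rm Ai}(\gamma_i,\gamma_j)]_{i,j\le N}$, with the positive semidefinite kernel

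$$K_{\rm Ai}(x,y)=\frac{\operatorname{Ai}(x)\operatorname{Ai}'(y)-\operatorname{Ai}'(x)\operatorname{Ai}(y)}{x-y}.$$

We need two more standard facts. The first is the Airy integral [16]

$$\mathbb E\sum_le^{u\hat\gamma_l}=\frac{e^{u^3/12}}{\sqrt{4\pi u^3}},\qquad u>0.\tag{7}$$

The second concerns any unitarily invariant Hermitian $n\times n$ matrix. Given its simple spectrum $\mathbf x$, the spectrum $\mathbf y$ of its leading block of size $n-1$ has density [17]

$$(n-1)!\,\frac{\Delta(\mathbf y)}{\Delta(\mathbf x)}\,\mathbf 1_{\mathbf y\prec\mathbf x},\tag{8}$$

where $\prec$ denotes interlacing.

### Sums of largest eigenvalues. —

We first treat the GUE side of (3). As in [5], define

$$\rho_N(\gamma)=\int_{\gamma_1>\dots>\gamma_N}\delta\Big(\gamma-\sum\gamma_i\Big)\,r_N(\boldsymbol\gamma)\,d\boldsymbol\gamma .$$

Replacing $r_N$ by the joint density $f_N$ of the top $N$ points gives $P_N^{\rm GUE}$. Put $\phi(a)=\int_a^\infty r_1$ and $J=\int_{\gamma_N}^\infty r_{N+1}(\boldsymbol\gamma,x)\,dx$. Fischer's inequality gives $r_{k+1}(\boldsymbol\gamma,x)\le r_k(\boldsymbol\gamma)r_1(x)$. With the Bonferroni inequalities, it yields

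$$J\,\big(1-\tfrac12\phi(\gamma_N)\big)\le r_N-f_N\le J\le\phi(\gamma_N)\prod_ir_1(\gamma_i).\tag{9}$$

Both $r_1(x)$ and $\phi(x)$ are at most $C(1+|x|)^{3/2}e^{-\frac43x_+^{3/2}}$. Moreover, uniformly as all $\gamma_i\to+\infty$ with bounded ratios,

$$r_N(\boldsymbol\gamma)\sim\prod_i\operatorname{Ai}(\gamma_i)^2\,\det\Big[\frac1{\sqrt{\gamma_i}+\sqrt{\gamma_j}}\Big].\tag{10}$$

To see this, write $K_{\rm Ai}(x,y)=\operatorname{Ai}(x)\operatorname{Ai}(y)\frac{g(x)-g(y)}{x-y}$ with $g=-\operatorname{Ai}'/\operatorname{Ai}$. As $a\to\infty$, $g(as)/\sqrt a\to\sqrt s$ locally uniformly in $\operatorname{Re}s>0$. By analyticity, the determinants of the difference quotients still converge locally uniformly after division by $\Delta(\mathbf s)^2$. The limit is strictly positive for $s_i>0$, by Cauchy's determinant formula.

Now set $a=\gamma/N$ and $\gamma_i=a+a^{1/4}\xi_i$. The bound $r_N\le\prod r_1$ and strict convexity of $x^{3/2}$ let us discard the region where some $\gamma_i\notin[a/2,2a]$. Laplace's method applied to (10) gives

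$$\rho_N(\gamma)\sim\frac{e^{-\frac43Na^{3/2}}\,a^{(N^2-1)/4}}{N!\,(4\pi\sqrt a)^N(2\sqrt a)^{2N^2-N}}\int\delta\Big(\sum\xi_i\Big)\Delta(\boldsymbol\xi)^2e^{-|\boldsymbol\xi|^2/2}d\boldsymbol\xi .$$

By Mehta's formula the integral is $(2\pi)^{(N-1)/2}N^{-1/2}G(N+2)$. This proves (5).

For the error term, Hölder's inequality gives

$$\sum_{i<N}(\gamma_i)_+^{3/2}+2(\gamma_N)_+^{3/2}\ge\frac{\gamma^{3/2}}{\sqrt{N-3/4}},$$

with equality at $\gamma_1=\dots=\gamma_{N-1}=4\gamma_N$. Hence (9) bounds $\rho_N-P_N^{\rm GUE}$ above by $\exp[-(\frac43+o(1))\gamma^{3/2}/\sqrt{N-3/4}]$. For the matching lower bound, use the left side of (9) and apply (10) to $r_{N+1}$. It suffices to integrate over a unit box at bounded distance from the minimizer, with $x-\gamma_N$ bounded and all points at least one apart. This proves the second equality in (3).

The main statement of [5] asks only for a positive exponent in (3). The value $\frac23N^{-3/2}$, quoted there in passing, is a valid bound for $N\le2$ but exceeds the exact $a_N$ for $N\ge3$.

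### A totally positive random matrix. —

Let $\mathcal T_n$ be the set of totally positive $n\times n$ matrices, those whose minors are all positive. Let $\mathcal U_n$ be the group of upper unitriangular matrices, with Lebesgue (Haar) measure $dU$. We write $M_k$ for the leading $k\times k$ block of $M$. The *upper* and *lower corner minors* are the determinants of the square blocks in the upper-right and lower-left corners, the full determinant included. We use the following classical facts [18].

1. A matrix is in $\mathcal T_n$ if and only if all corner minors of all its leading blocks are positive.
2. A limit of matrices in $\mathcal T_n$ is in $\mathcal T_n$ if its corner minors are nonzero.
3. A matrix $M\in\mathcal T_n$ has simple positive eigenvalues, strictly interlaced by those of $M_{n-1}$. Also $\det M\le\prod M_{ii}$.
4. Multiplication on either side by $E_i(s)=1+s\,\mathbf e_i\mathbf e_{i+1}^T$, $s>0$, maps $\mathcal T_n$ into itself. These matrices generate a semigroup with nonempty interior in $\mathcal U_n$.

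Our matrix consists of partition functions of the strict-weak polymer [19]. Let $L_r$ be lower bidiagonal, with ones below the diagonal and diagonal entries $\omega_{r,1},\omega_{r,2},\dots$. The $\omega_{r,i}$ are independent gamma variables of unit scale, with shape $b_r=b$ for $r\le m$ and $b_r=1$ for $r>m$. Set

$$M_{ij}=(L_1L_2\cdots L_{m+j-1})_{i1}.\tag{11}$$

For $n\le m$ one has $M_n\in\mathcal T_n$ (Sec. I). **We claim that the log-eigenvalues of $M_{n-1}$, given those of $M_n$, have the density (8).**

For any $M\in\mathcal T_n$, let $D(M)$ be the product of its $n$ upper corner minors, with $D(M_0)=1$. Let $K(M)$ be the cone of columns $c$ for which the $n\times(n+1)$ matrix $(M|c)$ has positive upper corner minors. Put $\ell(c)=(M^{-1}c)_n$.

Two facts follow from direct changes of variables (Sec. I). First, $\ell>0$ on $K(M)$ and

$$\int_{K(M)}e^{-\ell(c)}dc=\frac{D(M)}{D(M_{n-1})}.\tag{12}$$

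Second, the measure $\mathfrak m$ obtained by weighting the law of $M_n$ with $D(M_{n-1})$ satisfies

$$\mathfrak m(U\mathcal EU^{-1})=\mathfrak m(\mathcal E)\quad\text{if }U\in\mathcal U_n\text{ and both sets lie in }\mathcal T_n.\tag{13}$$

We therefore fix $M\in\mathcal T_n$, write $M^U=UMU^{-1}$, and study the measure $dU/D((M^U)_{n-1})$ on

$$O=\{U\in\mathcal U_n:\ M^U\in\mathcal T_n\}.$$

Let $\lambda_i=e^{x_i}$ be the eigenvalues of $M$. By strict interlacing, the eigenvectors can be normalized to have last coordinate $1$. Let $R$ be the matrix with these columns, and let $T$ be the group of matrices $R\operatorname{diag}(g_i)R^{-1}$ with all $g_i>0$.

*The group $T$ acts on $O$.* This is the known preservation of total positivity by Toda flows [20]; here is a proof. For $U\in O$ and $g=e^{f(M)}\in T$, with $f$ a real polynomial, factor

$$Ug^s=B_sU_s ,$$

with $B_s$ lower triangular with positive diagonal and $U_s\in\mathcal U_n$. This is possible as long as the leading principal minors of $Ug^s$ stay positive. Then $M^{U_s}=B_s^{-1}M^UB_s$.

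Conjugation by $\mathcal U_n$ preserves the lower corner minors, and conjugation by $B_s$ multiplies the upper ones by positive factors. By fact 2, $M^{U_s}$ cannot leave $\mathcal T_n$. Differentiating the factorization gives $\partial_s\ln(B_s)_{ii}=f(M^{U_s})_{ii}$. This is bounded, since the diagonal entries of $(M^{U_s})^j$ lie in $[0,\operatorname{Tr}M^j]$. So the factorization exists for all $s$, and $Ug=BU'$ defines an action $U\mapsto U'$ on $O$.

This action preserves $dU/D(M^U)$. Indeed, the strictly upper part of

$$dU\,U^{-1}=dB\,B^{-1}+B\,(dU'\,U'^{-1})\,B^{-1}$$

shows that the volume elements obey $dU=\prod_{i<j}(B_{ii}/B_{jj})\,dU'$. The same product equals $D(M^U)/D(M^{U'})$. Also $K(M^{U'})=B^{-1}K(M^U)$, so the cones $K_U=U^{-1}K(M^U)$ obey $K_{U'}=g^{-1}K_U$.

*First computation.* It follows that

$$V(c)=\int_O\mathbf 1_{c\in K_U}\,\frac{dU}{D(M^U)}$$

is $T$-invariant. So is the open set $\bigcup_UK_U$. On this set $\ell>0$, because $\ell(c)=((M^U)^{-1}Uc)_n$. In the coordinates $c=R\xi$ we have $\ell=\sum\xi_i/\lambda_i$, so the set must be the orthant $\{\xi_i>0\}$. Thus $V$ equals a constant $V_M$ on this orthant and vanishes elsewhere. By (12) and Fubini's theorem,

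$$\int_O\frac{dU}{D((M^U)_{n-1})}=\int V(c)\,e^{-\ell(c)}dc=V_M\,|\det R|\prod_i\lambda_i.\tag{14}$$

*Second computation.* Let $n\ge2$, and write the last column of $U^{-1}$ as $Rw$, so that $\sum w_i=1$. By Cramer's rule, the eigenvalues $\mu_j=e^{y_j}$ of $(M^U)_{n-1}$ satisfy

$$\frac{\prod_j(\zeta-\mu_j)}{\prod_i(\zeta-\lambda_i)}=\sum_i\frac{w_i}{\zeta-\lambda_i}.$$

This is a bijection between strictly interlacing $\boldsymbol\mu$ and the open simplex of $w$. Its Jacobian is a Cauchy determinant: $dw_1\cdots dw_{n-1}=\Delta(\boldsymbol\mu)\,d\boldsymbol\mu/\Delta(\boldsymbol\lambda)$. The action of $T$ replaces $w$ by a multiple of $(w_i/g_i)$, so every point of the simplex is attained on $O$.

Fix $w$ and some $U_0\in O$ attaining it. Let $(M'|c)$ be the first $n-1$ rows of $M^{U_0}$. The elements of $\mathcal U_n$ with this $w$ are $\operatorname{diag}(U_1,1)\,U_0$, with $U_1\in\mathcal U_{n-1}$, and $dU=|\det R|\,dU_1\,dw$. The lower corner minors do not depend on $U_1$. By fact 1, such an element therefore lies in $O$ exactly when

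$$M'^{\,U_1}\in\mathcal T_{n-1}\quad\text{and}\quad U_1c\in K(M'^{\,U_1}).$$

Since $c\in K(M')$, the integral of $dU_1/D(M'^{\,U_1})$ over this set is $V_{M'}$.

We now prove by induction that

$$V_M=\frac{\Delta(\mathbf x)}{G(n+1)\,\Delta(\boldsymbol\lambda)\prod_i\lambda_i}.\tag{15}$$

For $n=1$ this reads $V_M=1/\lambda_1$, which holds by definition. If (15) holds for size $n-1$, the second computation shows that the image of $dU/D((M^U)_{n-1})$ under $U\mapsto\mathbf y$ is

$$\frac{|\det R|}{G(n)\,\Delta(\boldsymbol\lambda)}\;\Delta(\mathbf y)\,\mathbf 1_{\mathbf y\prec\mathbf x}\,d\mathbf y.\tag{16}$$

Its mass is known because (8) integrates to one. Comparing with (14) gives (15) for size $n$.

To deduce the claim, take a function $h\ge0$ on $\mathcal T_n$ and put $I_h(M)=\int_Oh(M^U)\,dU/D((M^U)_{n-1})$. The function $I_1$ is positive, finite and constant on orbits. Substituting $M\to M^{U^{-1}}$ by (13), and then $U\to U^{-1}$, gives

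$$\mathbb E\,h(M_n)=\iint\frac{\mathbf 1_{M^U\in\mathcal T_n}\,h(M)\;\mathfrak m(dM)\,dU}{D(M_{n-1})\,D((M^U)_{n-1})\,I_1(M)}=\mathbb E\,\frac{I_h(M_n)}{I_1(M_n)}.$$

When $h$ depends only on $(\mathbf x,\mathbf y)$, the last ratio is its average against (8), by (16). This proves the claim.

*The GUE appears.* Let $H$ be a unitarily invariant $m\times m$ Hermitian matrix whose spectrum is the log-spectrum of $b^{-m}M_m$. By the claim and (8), the spectrum of $H_n$ has the law of the log-spectrum of $b^{-m}M_n$ for every $n\le m$.

Let $m\to\infty$ with $b=m/\tau$ and $\tau>0$ fixed. The diagonal entries of $H$ are exchangeable. The sum of the first $n$ has the law of

$$\ln\det(b^{-m}M_n)=\sum_{r\le m,\,i\le n}\ln(\omega_{r,i}/b),$$

which tends to a Gaussian of mean $-n\tau/2$ and variance $n\tau$. So the diagonal is tight, and by de Finetti's theorem each limit point is conditionally i.i.d. The cases $n=1,2$ show that its conditional Laplace transform $\varphi$ obeys $\mathbb E\varphi(s)^2=(\mathbb E\varphi(s))^2$. Hence $\varphi$ is deterministic and the limit is i.i.d. Gaussian.

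As in [21], the diagonal determines the characteristic function of a unitarily invariant matrix. Thus, for fixed $n$ and $\tau$,

$$\ln\operatorname{spec}(b^{-m}M_n)\ \xrightarrow{\ \text{law}\ }\ \sqrt{2\tau}\,\operatorname{spec}(\mathrm{GUE}_n)-\tau/2.\tag{17}$$

For $n=2$ this is a relative of Bougerol's identity [22].

### Mutually avoiding directed polymers. —

*The identity at finite $t$.* Fix $t$. For each $n$ define $z>0$ and $\tau$ by

$$n=tz^2(z+1),\qquad\tau=tz.$$

Choose $m=m(n)\ge n$ so large that the two sides of (17) can be coupled within $o(1)$ in probability, and that $\tau z^2/b\to0$. Let $\tilde L_r$ be $L_r$ with its subdiagonal ones replaced by $z$, divided by $b_r+z$. For $i,j\le n$ set

$$\tilde M_{ij}=\frac{z^{i-j}M_{ij}}{(b+z)^m(1+1/z)^n}=(1+1/z)^{j-1-n}\,(\tilde L_1\cdots\tilde L_{m+j-1})_{i1}.\tag{18}$$

By (17), the $l$-th largest eigenvalue $\tilde\lambda_l$ of $\tilde M$ satisfies

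$$\ln\tilde\lambda_l=2\sqrt{n\tau}-\frac\tau2-\tau z-n\ln\Big(1+\frac1z\Big)+\frac{\sqrt\tau}{n^{1/6}}\gamma_l^{(n)}+o(1)\ \xrightarrow{\ \text{law}\ }\ -\frac t{12}+t^{1/3}\hat\gamma_l,\tag{19}$$

jointly in $l$. We used $2\sqrt{n\tau}=t(2z^2+z-\frac14)+o(1)$ and $n\ln(1+1/z)=t(z^2+\frac z2-\frac16)+o(1)$.

On the other hand, (18) is a polymer in the intermediate disorder regime. Put $\mathcal K_n(v,v')=z\tilde M_{ij}$ with $i=n-\lfloor zv\rfloor$ and $j=n-\lfloor zv'\rfloor$, and zero if $i<1$ or $j<1$. The usual chaos expansion (Sec. II) gives a coupling in which, for all $v,v'>0$,

$$\mathcal K_n(v,v')\to Z_{0,t}(v,v')\,e^{-v'}\ \text{ in probability}.\tag{20}$$

The means also converge, and they are bounded by $Ce^{-v'/2}$.

Now $e_N(\tilde{\boldsymbol\lambda})$ is the sum of the principal $N\times N$ minors of $\tilde M$. It is thus the integral of $\det[\mathcal K_n(v_i,v_j)]\ge0$ over $0<v_1<\dots<v_N$. Each weight $\omega_{r,i}$ enters $\tilde M$ affinely with a coefficient of rank at most one, so $\mathbb E\det\mathcal K_n=\det\mathbb E\mathcal K_n$. Likewise $\mathbb E\det[Z_{0,t}(x_i,y_j)]=\det[p_t(x_i-y_j)]$ [3]. Dominated convergence gives $\mathbb Ee_N(\tilde{\boldsymbol\lambda})\to\mathbb ES_N(t)$. Scheffé's lemma then gives $e_N(\tilde{\boldsymbol\lambda})\to S_N(t)$ in $L^1$.

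In particular $\mathbb E\sum\tilde\lambda_l\to(4\pi t)^{-1/2}$. By (7), this is the mean of $\sum_le^{-t/12+t^{1/3}\hat\gamma_l}$. Scheffé's lemma, in a Skorokhod representation, therefore upgrades (19) to convergence in law of $(\tilde\lambda_l)$ in $\ell^1$. Each $e_N$ is continuous on $\ell^1$, and (6) follows.

Taking expectations in (6), with $t=u^3$ and $v_i\to2v_i$, gives (4). Since the $\ell^u$ norm of a summable sequence tends to its maximum as $u\to\infty$, (6) also gives

$$\big(t^{-1/3}\ln[e^{kt/12}S_k(t)]\big)_{k\le N}\ \xrightarrow{\ \text{law}\ }\ (\hat\gamma_1+\dots+\hat\gamma_k)_{k\le N}.\tag{21}$$

*Moving the endpoints.* For a time interval $I=[s,s']$ define

$$F_I(\mathbf x,\mathbf y)=e^{N|I|/12}\,\frac{\det[Z_{s,s'}(x_i,y_j)]}{\Delta(\mathbf x)\Delta(\mathbf y)}.$$

For adjacent intervals these kernels are independent, and they compose with respect to $d\nu=\Delta(\mathbf v)^2d\mathbf v$ on ordered vectors (Sec. III). For $|I|=r$ their mean is $e^{Nr/12}q_r$. By the Harish-Chandra–Itzykson–Zuber formula (see [3]),

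$$q_r(\mathbf x,\mathbf y)=c_N\,r^{-N^2/2}\int e^{-\|\mathbf x-\Omega\mathbf y\Omega^*\|^2/4r}\,d\Omega .\tag{22}$$

Here $\Omega$ is Haar unitary, vectors are read as diagonal matrices, and the norm is Hilbert–Schmidt. We must compare

$$\mathsf Z_I=F_I(0,0)\qquad\text{and}\qquad\mathsf S_I=\int_{w_1>0}F_I(\mathbf w,\mathbf w)\,e^{-\sum w_i}\,d\nu(\mathbf w).$$

Call $\kappa>0$ *admissible* if

$$\sup_{\mathbf x,\mathbf y}\ \operatorname{Prob}\Big(F_{[0,r]}(\mathbf x,\mathbf y)<e^{-\kappa r-(|\mathbf x|^2+|\mathbf y|^2)/r}\Big)\to0\qquad(r\to\infty).\tag{23}$$

In Sec. III we show that some $\kappa$ is admissible. We also show that every $\kappa>0$ is admissible, provided $r^{-1}\ln\mathcal Z_1(r)\to-1/12$ in probability.

We use an averaging principle, which is just Markov's inequality. Let $f\ge0$ be a random function with $\operatorname{Prob}(f(a)<1)\le\epsilon$ for each $a$, and let $\pi$ be an independent finite measure. Then $\int f\,d\pi\ge\frac12\int d\pi$ with probability at least $1-2\epsilon$.

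Fix an admissible $\kappa$ and $L>0$. Put $r=Lt^{1/3}$ and

$$Y=\iint F_{[0,t]}(\mathbf v,\mathbf v')\,e^{-(|\mathbf v|^2+|\mathbf v'|^2)/r}\,d\nu(\mathbf v)\,d\nu(\mathbf v').$$

Cut the interval $I^+=[-r,t+r]$ at times $0$ and $t$, and apply (23) to the two outer pieces. By averaging, $\mathsf Z_{I^+}$ and $\mathsf S_{I^+}$ both exceed $ce^{-2\kappa r}Y$ with probability tending to one.

For the opposite bound take $I^-=[-1,t+1]$, and let $\mathsf S'$ be the part of $\mathsf S_{I^-}$ with $|\mathbf w|\le r/8$. For such $\mathbf w$ and $r\ge8$, (22) gives

$$q_1(\mathbf w,\mathbf v)\le Ce^{-(|\mathbf v|-|\mathbf w|)^2/4}\le Ce^{|\mathbf w|/4-|\mathbf v|^2/r}.$$

Since $\sum w_i\ge|\mathbf w|$, the conditional means of $\mathsf Z_{I^-}$ and $\mathsf S'$, given the noise in $[0,t]$, are at most $CY$. So both are below $tY$ with probability tending to one.

In the remaining part of $\mathsf S_{I^-}$ we have $w_N>a=r/(8\sqrt N)$. Bounding the determinant by its diagonal product (fact 3) gives

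$$\mathsf S_{I^-}-\mathsf S'\le e^{-a}\,\sigma^{N-1}\sigma'.$$

Here $\sigma$ is $\mathsf S_{I^-}$ for one path, and $\sigma'$ is its spatial translate by $a$. By (21), the logarithms of $\sigma$, $\sigma'$ and $\mathsf S_{I^-}$ are tight on the scale $t^{1/3}$. Hence $\mathsf S_{I^-}\le2\mathsf S'$ with probability at least $1-\epsilon(L)-o(1)$, where $\epsilon(L)\to0$ as $L\to\infty$ and does not depend on $\kappa$. With that probability,

$$\max(\mathsf Z_{I^-},\mathsf S_{I^-})\ \le\ e^{3\kappa Lt^{1/3}}\,\min(\mathsf Z_{I^+},\mathsf S_{I^+}).\tag{24}$$

Both $|I^-|$ and $|I^+|$ are asymptotic to $t$ and take all large values. With any admissible $\kappa$, (21) and (24) show that $t^{-1/3}\ln\mathsf Z_{[0,t]}$ is tight. For $N=1$ this gives $t^{-1}\ln\mathcal Z_1(t)\to-1/12$, so every $\kappa>0$ is admissible.

Finally, apply (24) simultaneously to $1,\dots,N$ paths. Let $t\to\infty$, then $\kappa\to0$, then $L\to\infty$. The joint distribution function in (2) is squeezed to the limit in (21). This proves (2), and with it the first equality in (3).

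### Conclusion. —

The GUE edge spectrum is present in the continuum polymer at every length, as the spectrum encoded by the Fredholm coefficients $S_N(t)$. At large length, $N$ non-crossing paths select its $N$ largest elements. This proves the conjecture of [5] for each fixed $N$. It also explains the tail function found there, whose Laplace transform is the mean of $e^{Nt/12}S_N(t)$.

---

## Supplementary Material

### I. Law of the totally positive matrix

Write $M=XA$, with $X=L_1\cdots L_m$ lower triangular and $A_{ij}=(L_{m+1}\cdots L_{m+j-1})_{i1}$ upper unitriangular. Put $\varepsilon_{r,i}=\omega_{m+r,i}$. The upper-right $k\times k$ block of $A_j$ is the leading block of $L_{m+1}\cdots L_{m+j-k}$ times a unitriangular matrix. Its determinant is therefore

$$\prod_{r\le j-k,\ i\le k}\varepsilon_{r,i}.\tag{S1}$$

The corresponding minor of $M_j$ has the extra factor $X_{11}\cdots X_{kk}$. The lower corner minors of $M_j$ are those of $X_j$. For $j\le m$ they are positive: the Cauchy–Binet expansion has nonnegative terms, and the term in which all $k$ indices decrease $j-k$ times and then stay fixed is positive. By fact 1, $M_n\in\mathcal T_n$ for $n\le m$.

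**Proof of (12).** The entries of $A$ are sums over paths which, at step $r$, either move from $i$ to $i-1$ or stay at $i$ and collect $\varepsilon_{r,i}$. Let $\alpha\in\mathbb R^n$ be column $n+1$ of $A$ above the diagonal. Splitting paths at their last stay gives

$$\alpha=\sum_{i=1}^n\varepsilon_{n+1-i,i}\,\mathbf f_i,\qquad\mathbf f_i=L_{m+1}\cdots L_{m+n-i}\,\mathbf e_i .$$

Like $A_n$, the $\mathbf f_i$ involve only weights whose two indices sum to at most $n$. The vector $\mathbf f_i$ vanishes before position $i$, equals $\prod_{r\le n-i}\varepsilon_{r,i}$ at position $i$, and equals $1$ at position $n$.

So $\alpha$ is a linear function of the $n$ new weights, and $\alpha_n$ is their sum. By (S1), the determinant of this linear map is $\prod_{r+i\le n}\varepsilon_{r,i}=D(A_n)/D(A_{n-1})$. Again by (S1), $\alpha\in K(A_n)$ exactly when the new weights are positive.

Let $\mathcal U_n^+$ be the set of unitriangular matrices whose leading blocks have positive upper corner minors. By induction, the positive weights with $r+i\le n$ parametrize $\mathcal U_n^+$, and $A_n$ has density

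$$\frac{e^{-\chi(A)}}{D(A_{n-1})}\quad\text{on }\mathcal U_n^+,\qquad\chi(A)=\sum_iA_{i,i+1}.\tag{S2}$$

An arbitrary $M\in\mathcal T_n$ factors as $XA$, with $X$ lower triangular with positive diagonal and $A\in\mathcal U_n^+$. Then $K(M)=XK(A)$ and $\ell(X\alpha)=\alpha_n$, which is positive on $K(A)$. The integral in (12) is thus $\det X\cdot D(A)/D(A_{n-1})=D(M)/D(M_{n-1})$.

**Proof of (13).** We have $D(M_{n-1})=D(A_{n-1})\prod_iX_{ii}^{n-i}$. By (S2), $\mathfrak m$ is, up to a constant, the restriction to $\mathcal T_n$ of the image of

$$e^{-\chi(A)}\,dA\prod_{r\le m,\ i\le n}\omega_{r,i}^{\,b-1+n-i}\,e^{-\omega_{r,i}}\,d\omega_{r,i},\qquad A\in\mathcal U_n,\tag{S3}$$

under $(\omega,A)\mapsto XA$. We show that for Borel $\mathcal E\subset\mathcal T_n$ and $s>0$,

$$\mathfrak m(\mathcal E\,E_i(s))=\mathfrak m(E_i(s)\,\mathcal E)=e^{-s}\,\mathfrak m(\mathcal E).\tag{S4}$$

For right multiplication this is clear, since $\chi$ is additive on $\mathcal U_n$.

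For left multiplication we use a local move familiar from geometric RSK [23]. If $L$ has diagonal entries $p,q$ at positions $i,i+1$, then $E_i(s)L=L'E_i(s')$. Only these two entries change:

$$p'=p+s,\qquad q'=\frac{pq}{p+s},\qquad s'=\frac{sq}{p+s}.$$

One checks that

$$p'q'=pq,\qquad p'+q'+s'=p+q+s,\qquad p'\,dp'\,dq'=p\,dp\,dq .$$

Move $E_i(s)$ through $L_1,\dots,L_m$ in turn and absorb the last factor into $A$. The resulting map $(\omega,A)\mapsto(\omega',A')$ multiplies (S3) by $e^{-s}$. The same moves, started from $-s$, invert it.

It remains to check that the inverse moves give positive weights whenever $X'A'=E_i(s)M$ with $M\in\mathcal T_n$. Let $P_r$ and $Q_r$ be the $(i,i)$ and $(i+1,i)$ entries of $L_1'\cdots L_r'$. The ratio $Q_r/P_r$ increases with $r$, and $P_m-sQ_m>0$ because $\det M_i>0$. So $P_r-sQ_r>0$ for all $r\le m$. This number is the product of the first $r$ values of $p$ produced by the inverse moves. Thus every $p$ is positive, and so is every $q=p'q'/p$. This proves (S4).

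Given $U\in\mathcal U_n$, there is an $h$ such that $h$, $hU$ and $U^{-1}h$ all lie in the semigroup of fact 4. For $U$ close to the identity, take a fixed interior point. The general case follows by conjugating with $\operatorname{diag}(\epsilon^j)$, which preserves the semigroup and can bring $U$ close to the identity. Now apply (S4) to both sides of

$$h\,(U\mathcal EU^{-1})\,h=(hU)\,\mathcal E\,(U^{-1}h).$$

Each side acquires the factor $e^{-2\chi(h)}$, and (13) follows.

### II. Continuum limit of the matrix elements

We follow the method of Alberts, Khanin and Quastel [24]. The mean of $\tilde L_r$ is the transition matrix of a walk which moves down by one with probability $z/(b_r+z)$ and otherwise stays. This step has variance $\sigma_r^2=b_rz/(b_r+z)^2$. The fluctuation of $\tilde L_r$ is diagonal, with independent entries $\xi_{r,i}=(\omega_{r,i}-b_r)/(b_r+z)$ of variance $\sigma_r^2/z$. We extend the weights to all $i\in\mathbb Z$, which does not change (18).

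Give site $i$ after step $r$ the time and position

$$s_r=\frac1{2z^2}\sum_{r'\le r}\sigma_{r'}^2,\qquad y_{r,i}=\frac1z\Big(n-i-\sum_{r'\le r}\frac z{b_{r'}+z}\Big),$$

and the cell $(s_{r-1},s_r]\times[y_{r,i},y_{r,i}+1/z)$. Write $\xi_{r,i}=\sqrt2\,z\,\eta_n(\text{cell})$. Then $\eta_n(\text{cell})$ is centered, with variance equal to the area of the cell.

The paths in $\mathcal K_n(v,v')$ start at position $v+o(1)$. Using $\tau z=tz^2=n/(1+z)$, one finds that they end at time $t_n=t+o(1)$ and position $v'+o(1)$. The prefactor in (18) tends to $e^{-v'}$, and is at most $e^{-v'/2}$ for $z\ge1$.

A sum of independent Bernoulli variables of total variance $\sigma^2$ has a characteristic function bounded in modulus by $e^{-\sigma^2(1-\cos\theta)}$. Fourier inversion gives the local limit theorem, and the bound $C(1+\sigma^2)^{-1/2}$ on point probabilities. So $z$ times a transition probability over a time $s$ tends to the heat kernel and is at most $Cs^{-1/2}$. This proves the statements about $\mathbb E\mathcal K_n$.

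Expand $z(\tilde L_1\cdots\tilde L_{m+j-1})_{i1}$ in the $\xi$. The term of order $k$ is $2^{k/2}$ times the multiple sum, against $\eta_n$, of a kernel $\psi_k^{(n)}$ on time-ordered cells. This kernel is a product of $k+1$ rescaled transition probabilities. It converges pointwise to the product of heat kernels $\psi_k$ in the chaos expansion of $Z_{0,t}(v,v')$.

At fixed times the convergence holds in $L^2(d\mathbf y)$. Indeed, all factors are bounded, and the first $k$ form a probability density, to which Scheffé's lemma applies. Let $\delta_0,\dots,\delta_k$ be the time gaps, which sum to $t_n$. Bounding the factor with the longest gap and integrating the others gives $\int\psi_k^{(n)}d\mathbf y\le C\sqrt{k+1}$. Hence

$$\int(\psi_k^{(n)})^2\,d\mathbf y\le C^{k+1}\prod_{l=0}^k\delta_l^{-1/2}.$$

The right side is uniformly integrable in the times, with integral at most $C^{k+1}/\Gamma(\frac{k+1}2)$ after enlarging $C$. So $\psi_k^{(n)}\to\psi_k$ in $L^2$, and the high orders are uniformly negligible.

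The standardized weights have bounded fourth moments. By the central limit theorem and Skorokhod's representation, we may couple so that, for every rational rectangle, the sum of $\eta_n$ over the cells inside it converges to its $\eta$-integral. Multiple sums over products of time-ordered rectangles factorize, so they converge too. Linear combinations of the indicators of such products approximate $\psi_k$ in $L^2$. Since multiple sums and multiple integrals are both $L^2$ isometries, (20) follows.

### III. Cost of moving the endpoints

Constants here depend only on $N$. We use the Chapman–Kolmogorov equation and the translation, scaling and shear invariance of $Z$ [25].

Write $F_{[0,r]}=e^{Nr/12}q_rW_r$. For distinct endpoints, O'Connell and Warren [3] proved the expansion

$$W_r(\mathbf x,\mathbf y)=1+\sum_{k\ge1}2^{k/2}\int_{0<s_1<\dots<s_k<r}\int_{\mathbb R^k}R_k\;\eta^{\otimes k},$$

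where $R_k$ is the $k$-time correlation function of $N$ non-intersecting Brownian bridges from $\mathbf x$ to $\mathbf y$.

**Uniform moments.** Non-intersection constrains only the differences of the bridges, so their center of mass remains an independent Brownian bridge. Conditioning on the differences gives $R_k\le C^k\sqrt r\prod_{l=0}^k\delta_l^{-1/2}$, where the $\delta_l$ are the time gaps. The spatial integral of $R_k$ is $N^k$. Therefore

$$\mathbb EW_r^2\le\sum_{k\ge0}\frac{\sqrt\pi\,(Cr)^{k/2}}{\Gamma(\frac{k+1}2)}\le Ce^{Cr}.$$

Let $W_r'$ be the same quantity with the noise doubled. By scaling it is nonnegative and obeys the same bound with a larger $C$. We have $W_r=T_{1/2}W_r'$, where the Ornstein–Uhlenbeck operator $T_\varrho$ multiplies the $k$-th chaos by $\varrho^k$.

Borell's reverse hypercontractive inequality [26] states that $\|T_\varrho f\|_q\ge\|f\|_p$ for $f\ge0$, $q\le p<1$ and $0\le\varrho\le\sqrt{(1-p)/(1-q)}$. Take $p=\frac12$ and $q=-1$, then use Hölder's inequality with $\mathbb EW_r'=1$:

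$$\mathbb EW_r^{-1}\le\big(\mathbb E\sqrt{W_r'}\big)^{-2}\le\mathbb EW_r'^{\,2}\le Ce^{Cr}.\tag{S5}$$

See [27] for related bounds on negative moments. By Fatou's lemma, both moment bounds extend to coinciding endpoints, and uniform integrability gives $\mathbb EW_r=1$ there.

The composition rule for $F$ is the Cauchy–Binet formula when the endpoints are distinct. At coinciding endpoints Fatou's lemma gives an inequality. It is almost surely an equality, because the $q_r$ form a semigroup [3] and so both sides have the same mean.

By (22), $q_r\ge c_Nr^{-N^2/2}e^{-(|\mathbf x|^2+|\mathbf y|^2)/2r}$. With (S5) and Markov's inequality, this shows that some $\kappa$ is admissible.

**Small $\kappa$.** Assume now that $r^{-1}\ln\mathcal Z_1(r)\to-1/12$ in probability. We spread the paths apart, so that they behave like $N$ single polymers. Fix $0<\delta<1/20$ and put $s=\delta r$. Cut $[0,r]$ at times $s$ and $r-s$, and keep only the intermediate positions

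$$a_i=x_i+i(s+1)+\theta_i,\qquad a_i'=y_i+i(s+1)+\theta_i',\qquad\boldsymbol\theta,\boldsymbol\theta'\in[0,1]^N.$$

Their gaps are at least $s$, so $\Delta(\mathbf a),\Delta(\mathbf a')\ge1$ for large $r$. Each bound below holds with probability tending to one, uniformly in $\mathbf x,\mathbf y,\boldsymbol\theta,\boldsymbol\theta'$.

For the first piece, restrict (22) to $\|\Omega-1\|_{\rm op}\le(1+|\mathbf x|)^{-1}$. This set has Haar measure at least $c(1+|\mathbf x|)^{-N^2}$. On it, $\|\mathbf x-\Omega\mathbf a\Omega^*\|\le|\mathbf x-\mathbf a|+2\le Cs$. Together with (S5), this gives

$$F_{[0,s]}(\mathbf x,\mathbf a)\ge e^{-C\delta r}(1+|\mathbf x|)^{-N^2}.\tag{S6}$$

The last piece obeys the same bound with $\mathbf y$.

For the middle piece, shear invariance and our assumption give

$$e^{(r-2s)/12}Z_{s,r-s}(a_i,a_j')=p_{r-2s}(a_i-a_j')\,e^{o(r)}$$

for all $N^2$ entries. Any nontrivial permutation of the $a'_j$ increases $\sum(a_i-a_i')^2$ by at least $2s^2$. It therefore costs a factor at most $e^{-\delta^2r/2}$, and the diagonal term dominates the determinant. Since $|\mathbf a-\mathbf a'|^2\le3(|\mathbf x|^2+|\mathbf y|^2+N)$ and $4(r-2s)\ge3.6\,r$,

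$$\Delta(\mathbf a)^2\,F_{[s,r-s]}(\mathbf a,\mathbf a')\,\Delta(\mathbf a')^2\ge e^{-\delta r-\frac56(|\mathbf x|^2+|\mathbf y|^2)/r}.\tag{S7}$$

For large $r$ we have $N^2\ln(1+|\mathbf x|)\le\delta r+|\mathbf x|^2/6r$ for all $\mathbf x$. Multiply the three bounds and apply the averaging principle in $(\boldsymbol\theta,\boldsymbol\theta')$. This gives (23) with $\kappa=C\delta$. Since $\delta$ is arbitrary, every $\kappa>0$ is admissible.
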